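\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lf}{\operatorname{lf}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Optimal contraction rates for Bayesian phylogenetic tree reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many sites a Bayesian procedure needs to learn the distribution of alleles at the leaves of a large phylogenetic tree.
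For $n$ leaves and $k$ sites, Kirichenko, Kelly and Koskela proved posterior contraction in Hellinger distance under the Kingman coalescent and uniform priors when $\log k$ is at least of order $n^2$.
We show that, for a true tree drawn from either prior, the contraction rate is exactly $\sqrt{n/k}$, so that the posterior is consistent if and only if $k/n\to\infty$.
The upper bound follows from a general criterion consisting of two first-moment conditions on the prior.
We also prove that every prior achieves the rate $\sqrt{n\log n/k}$ in this sense, and that some priors do no better.
For a fixed true tree, we remove the entropy, tail and identifiability conditions from the earlier contraction theorem, and obtain the rate $\sqrt{n\log n/k}$ at almost every infinite tree in both examples.
\end{abstract}

\section{Introduction}

A phylogenetic analysis starts from aligned DNA sequences and asks which tree of common ancestry produced them.
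Bayesian programs such as \texttt{MrBayes} \citep{ronquist} and \texttt{BEAST} \citep{bouckaert} answer with a posterior distribution on topologies and branch lengths.
Alignments can contain very many sequences, so a guarantee for these methods should say how the number of sites $k$ must compare with the number of leaves $n$.

Much of the existing theory concerns the topology.
\citet{steel} proved that its posterior is consistent for fixed $n$.
When branch lengths are bounded above and below, polynomially many sites suffice for distance methods \citep{erdos} and for regularized maximum likelihood \citep{dinh}.
Logarithmically many suffice when branches are also short and discretized \citep{dmr,rochsly}.
Without bounds on branch lengths, a natural target is the joint distribution of the alleles at the leaves.
For the symmetric two-state model, \citet{choo} give a non-Bayesian estimator of this distribution with total variation error $\eps$ from $O(n\log(n/\eps)/\eps^2)$ sites.

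The closest earlier work is that of \citet{kkk}.
Their Theorem 2 gives posterior contraction in Hellinger distance under identifiability and three conditions on entropy, prior tails and prior mass.
They verify the conditions for the Kingman coalescent, and for a uniform topology with independent exponential branch lengths.
The resulting rate is $(\log k)^{3/4+\beta/2}/\sqrt k$ for any $\beta>1$, provided that $\log k\geq n^2/C^2$.
On the basis of simulations, they suggest that this super-exponential requirement can be weakened.

We prove two general theorems.
The first keeps only a weakened prior mass condition, and bounds the posterior error at a fixed true tree for all $n$ and $k$.
When the true tree is drawn from the prior, it gives the rate $\sqrt{n\log n/k}$ with no condition at all, even if the mutation model is unknown.
This rate cannot be improved for general priors.
The second theorem improves it to $\sqrt{n/k}$ under two first-moment conditions, one on single branches and one on pairs of leaves.
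Both theorems allow unbounded branch lengths and non-binary trees.

We then return to the two examples of \citet{kkk}.
At almost every infinite tree we obtain the rate $\sqrt{n\log n/k}$, which reduces the sequence length requirement from $\exp(n^2/C^2)$ to $n\log n$ and removes every factor of $\log k$.
For a true tree drawn from the prior we obtain the rate $\sqrt{n/k}$, together with a matching lower bound for all estimators.

Section \ref{sec:prelim} sets out the testing results we use and the tree model.
Section \ref{sec:results} states the general theorems, Section \ref{sec:examples} applies them, and Section \ref{sec:discussion} discusses their scope.
Sections \ref{sec:proofs} and \ref{sec:technical} contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian posterior contraction}

For distributions $P,P'$ on a finite set, let $\KL(P,P')$ be the Kullback--Leibler divergence, and define the Hellinger distance by $h^2(P,P'):=\frac12\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$.
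Then $h\leq1$ and $2h^2\leq\KL$.
For any function $f$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(\bbE_Pf-\bbE_{P'}f)^2\leq4h^2(P,P')\,(\bbE_Pf^2+\bbE_{P'}f^2).
\end{equation}

Let $\Pi$ be a prior on a family $\{P_\theta\}$, and let $X=(\bfa_1,\ldots,\bfa_k)$ consist of independent draws from $P_{\theta_0}$.
We measure the error of the posterior by
\[
R_k(\theta_0):=\bbE_{\theta_0}\int h^2(P_\theta,P_{\theta_0})\,\Pi(\rmd\theta\mid X),
\qquad
\bar R_k:=\int R_k(\theta_0)\,\Pi(\rmd\theta_0).
\]
If $R_k(\theta_0)=O(\eps_k^2)$, then the posterior mass of $\{\theta:h(P_\theta,P_{\theta_0})>M_k\eps_k\}$ tends to zero in probability whenever $M_k\to\infty$, which is the usual meaning of contraction at rate $\eps_k$.
A bound on $\bar R_k$ gives the same conclusion for $\theta_0\sim\Pi$.
The model and the prior may change with $k$.
We write $\bbP$ and $\bbE$ without subscripts for the experiment in which $\theta_0\sim\Pi$.

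The next theorem is classical.
Part (a) is contained in Theorem 7.1 of \citet{ggv}.
Part (b) is due to \citet{lecam} and \citet{birge83}; see also \citet{birge06}.

\begin{thm}\label{thm:tests}
Let $\calP$ be a set of distributions and $D\geq1$.
Suppose that, for every $\eps>0$, each Hellinger ball of radius $\eps$ contains at most $e^D$ elements of $\calP$ at mutual distances at least $\eps/4$.
The following hold with universal constants $C,K>0$.
\begin{itemize}
\item[(a)] If $P_0\in\calP$ and $k\eps^2\geq1$, there is a test $\varphi(X)$ with $\bbE_{P_0}\varphi\leq Ce^{D-Kk\eps^2}$, and with $\bbE_P(1-\varphi)\leq e^{-Kkj^2\eps^2}$ for all integers $j\geq1$ and all $P\in\calP$ with $h(P,P_0)>j\eps$.
\item[(b)] There is an estimator $\hat P(X)$ with $\bbE_Ph^2(\hat P,P)\leq CD/k$ for all $P\in\calP$.
\end{itemize}
\end{thm}

\subsection{Trees}

A tree $\theta=(T,\ell)$ consists of a rooted topology $T$ with leaves $1,\ldots,n$, in which every internal node has at least two children, and of branch lengths $\ell_e\in(0,\infty)$.
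Throughout, $n\geq4$.
There are at most $2n-2$ branches, and listing the parent of each node shows that there are at most $(2n)^{2n}$ topologies.
An unrooted tree has internal degrees at least three, and we root it at the neighbor of leaf 1.
We write $d_{ij}$ for the length of the path between leaves $i$ and $j$.
A \emph{cherry} is a pair of leaves with the same parent.

\subsection{Evolution along a tree}

Let $H$ be a finite set of at least two alleles, and $\bfQ$ an irreducible rate matrix on $H$.
Put $M_t:=\exp(t\bfQ)$ for real $t$, and $\gamma:=\max_\alpha|Q_{\alpha\alpha}|$.
The allele at the root has law $r$, and branch $e$ has transition matrix $M_{\ell_e}$.
We denote the law of the leaf alleles $\bfa\in H^n$ by $P_\theta$.
Some results assume one of the following two settings.
\begin{itemize}
\item[(R)] The trees are unrooted and $\bfQ$ is $r$-reversible, so that $P_\theta$ does not depend on the choice of root \citep{felsenstein}.
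\item[(U)] The trees are ultrametric, and $\bfQ$ and $r$ are arbitrary.
\end{itemize}
In either setting, the alleles at two distinct leaves $i,j$ have law $F_{\mu,d_{ij}}$, where
\[
F_{\mu,d}(\alpha,\beta):=\sum_{\sigma\in H}\mu(\sigma)M_{d/2}(\sigma,\alpha)M_{d/2}(\sigma,\beta)
\]
and $\mu$ is the law of the allele at the midpoint of the path between them.

The letters $c$ and $C$ denote positive constants which may change from line to line.
Unless called universal, they may depend on $\bfQ$ and on the parameters $A$, $b$ and $\lambda$ introduced below.
They never depend on $n$ or $k$.

Our first lemma concerns a larger model.
Let $\calP_n$ be the set of leaf distributions obtained from any topology, any root law, and any stochastic matrices on the branches.

\begin{lem}\label{lem:entropy}
The set $\calP_n$ satisfies the hypothesis of Theorem \ref{thm:tests} with $D=D_n:=C|H|^2n\log n$, where $C$ is universal.
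\end{lem}

The bound does not depend on the radius of the ball, and this is what removes factors of $\log k$.
\citet{compton} prove a bound of this kind for mixtures of finitely many fixed densities.
\citet{zhangkileel} bound Euclidean covering numbers of polynomial images, with a dependence on the ambient dimension, which here is $|H|^n$.
Our proof combines the sign pattern bound of \citet{warren} with a random projection adapted to the Hellinger distance, in the spirit of the stable projections of \citet{indyk}.

The next two lemmas compare statistical distances with branch lengths.

\begin{lem}\label{lem:kl}
For any topology $T$, we have $\KL(P_{(T,\ell)},P_{(T,\ell')})\leq\gamma\sum_e(\ell_e-\ell_e')^2/\ell_e'$.
\end{lem}

\begin{lem}\label{lem:sep}
(a) For all laws $\mu,\mu'$ on $H$ and all $d,d'>0$,
\[
1\wedge|\sqrt d-\sqrt{d'}|\leq Ce^{2\gamma(d\wedge d')}\,h(F_{\mu,d},F_{\mu',d'}).
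\]
(b) Let $\theta,\theta'$ have the same topology, and let $J$ be a set of disjoint cherries whose external branches are all at least as long in $\theta'$ as in $\theta$.
Let $d_j$ and $d_j'$ be the distances between the two leaves of cherry $j$ in $\theta$ and $\theta'$.
If $d_j\leq B$ for all $j\in J$, then
\[
h^2(P_\theta,P_{\theta'})\geq ce^{-4\gamma B}\Big\{1\wedge\sum_{j\in J}\big(\sqrt{d_j'}-\sqrt{d_j}\big)^2\Big\}.
\]
\end{lem}

\section{Contraction theorems for posteriors on large trees}\label{sec:results}

In the first theorem the prior may be any distribution on $\calP_n$.
In particular, $\theta$ may include an unknown rate matrix and root law, and need not be identifiable.

\begin{thm}\label{thm:general}
There is a universal constant $C$ such that the following hold for all $n$ and $k$, and every prior $\Pi$ on $\calP_n$.
\begin{itemize}
\item[(a)] Suppose that $P_{\theta_0}\in\calP_n$ and $\zeta>0$ satisfy
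\begin{equation}\label{eq:ratio}
\Pi\big(h(P_\theta,P_{\theta_0})\leq t\zeta\big)\leq t^{k\zeta^2}\,\Pi\big(\KL(P_{\theta_0},P_\theta)\leq\zeta^2\big)\quad\text{for all }t\geq3.
\end{equation}
Then $R_k(\theta_0)\leq C(\zeta^2+|H|^2n\log n/k)$.
\item[(b)] Without any condition, $\bar R_k\leq C|H|^2n\log n/k$.
\end{itemize}
\end{thm}

\begin{rmk}
The prior mass condition in Theorem 2 of \citet{kkk} serves to show that $\Pi(\KL(P_{\theta_0},P_\theta)\leq\zeta_k^2)\geq\exp(-Ck\zeta_k^2)$, where $\zeta_k$ is at most their rate $\eps_k$.
This implies \eqref{eq:ratio} with $\zeta^2=(C\vee1)\zeta_k^2$.
Part (a) therefore gives the rate $\zeta_k\vee\sqrt{n\log n/k}$ without their other assumptions.
In contrast, for the parametrizations of Section \ref{sec:examples}, their entropy condition can only hold if $k\eps_k^2/n^2\to\infty$.
Conditions on ratios of prior masses go back to \citet[Theorem 2.4]{ggv}.
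\end{rmk}

The factor $\log n$ is needed for general priors.
The proof uses random matchings, as does the lower bound of \citet{koehler} for tree Ising models.

\begin{prop}\label{prop:lower}
Fix $\bfQ$ and $r$.
For all sufficiently large $n$ and all $k$, there is a prior on binary trees under which every estimator $\hat P$, randomized or not, satisfies $\bbE h^2(\hat P,P_{\theta_0})\geq c\,(1\wedge n\log n/k)$.
\end{prop}

A posterior draw is a randomized estimator, so the same bound holds for $\bar R_k$.
Together with Theorem \ref{thm:tests}(b) and Lemma \ref{lem:entropy}, the proposition also shows that the minimax squared Hellinger risk over $\calP_n$ has order $1\wedge n\log n/k$ for fixed $H$ and large $n$.
This removes the $\log(1/\eps)$ from the bound of \citet{choo}, for a stronger loss and a larger model.

The next theorem gives conditions under which the factor $\log n$ disappears.

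\begin{thm}\label{thm:sharp}
Assume (R) or (U).
Suppose that, for some $A\geq1$ and some $s\in[1/n,1]$, a tree drawn from $\Pi$ satisfies
\begin{align}
\bbE\sum_e\big\{\ell_e+|\log(\ell_e/s)|\big\}&\leq An,\label{eq:lengths}\\
\bbE\sum_{i\neq j}e^{-Ad_{ij}}(1+d_{ij}/s)^{-A}&\leq An.\label{eq:crowding}
\end{align}
Then $\bar R_k\leq Cn/k$ for every $k$, where $C$ depends only on $A$ and $\bfQ$.
\end{thm}

Condition \eqref{eq:lengths} says that a typical branch has length of order $s$, in a weak logarithmic sense.
Condition \eqref{eq:crowding} says that a typical leaf does not have too many close neighbors.
They allow the tree to contain branches which are far too short or too long to be recovered from $k$ sites.

The proof splits the sample in two.
Given the first half, the tree can be described to the required accuracy in $O(n)$ bits on average, although the topology alone may have prior entropy of order $n\log n$.
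The description uses distances between nearby leaves, like the short quartets of \citet{erdos}.
To the second half we apply the information-theoretic bound of \citet{yangbarron}, conditionally on the first.
See \citet{xuraginsky} for the relation between Bayes risk and conditional information which underlies this step.

\section{Examples}\label{sec:examples}

Both priors below have a density $\Pi(T,\bfx)$ with respect to counting measure in $T$ and Lebesgue measure in a vector $\bfx\in(0,\infty)^m$ which determines the branch lengths.
For $b\geq1$, call a tree \emph{$b$-regular} if
\begin{itemize}
\item[(i)] all its branches have length at least $n^{-b}$;
\item[(ii)] the graph on its leaves which joins $i$ and $j$ when $d_{ij}\leq b\log n$ is connected;
\item[(iii)] its prior density is at least $n^{-bn}$.
\end{itemize}
Every $(T,\bfx)$ is $b$-regular for some $b$.

\subsection{Kingman coalescent prior}

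In the coalescent of \citet{kingman}, each pair of lineages merges at rate one.
Here $T$ is a ranked topology, $m=n-1$, and $x_i$ is the time during which there are $i+1$ lineages.
The density is
\[
\Pi^{K,n}(T,\bfx):=\exp\bigg(-\sum_{i=1}^{n-1}\binom{i+1}2x_i\bigg).
\]

\begin{cor}\label{cor:kingman}
Let $\Pi=\Pi^{K,n}$, with any irreducible $\bfQ$ and any $r$.
The following hold for all $n$ and $k$.
\begin{itemize}
\item[(a)] We have $c\,(1\wedge n/k)\leq\bar R_k\leq C\,(1\wedge n/k)$.
Moreover, every estimator $\hat P$, randomized or not, satisfies $\bbP\{h^2(\hat P,P_{\theta_0})\geq c\,(1\wedge n/k)\}\geq c$.
\item[(b)] Every $b$-regular tree satisfies $R_k(\theta_0)\leq Cn\log n/k$.
For a suitable $b$ which does not depend on $n$, the $b$-regular trees have prior probability at least $1-n^{-2}$.
\end{itemize}
\end{cor}

By (a), the posterior is consistent under $\bbP$ along a sequence $n=n_k$ if and only if $k/n_k\to\infty$.

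To compare (b) with Corollary 1 of \citet{kkk}, take an infinite tree whose restriction $\theta_0|_n$ to $n$ leaves has law $\Pi^{K,n}$ for each $n$.
By the Borel--Cantelli lemma, almost every such tree has $b$-regular restrictions for all large $n$, and hence for all $n$ after enlarging $b$.
Thus
\begin{equation}\label{eq:as}
\sup_{n,k}\ \frac{k}{n\log n}\,R_k(\theta_0|_n)<\infty\quad\text{for almost every infinite tree }\theta_0.
\end{equation}
The earlier proofs also rely on almost sure properties of the infinite tree, through Lemmas 3 and 4 of that paper.

\subsection{Uniform prior}

Now let $T$ be one of the $(2n-5)!!$ unrooted binary topologies, let $m=2n-3$, and let $\bfx$ list the branch lengths.
For $\lambda>0$, put
\[
\Pi^{U,n}(T,\bfx):=\frac{\lambda^m}{(2n-5)!!}\exp\bigg(-\lambda\sum_{i=1}^mx_i\bigg).
\]

\begin{cor}\label{cor:uniform}
Let $\Pi=\Pi^{U,n}$, and let $\bfQ$ be $r$-reversible.
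Then both conclusions of Corollary \ref{cor:kingman} hold, and hence so does \eqref{eq:as}.
\end{cor}

\begin{rmk}
The proof of the upper bound in (a) applies to any distribution on unrooted topologies of bounded degree, with independent branch lengths drawn from any fixed law satisfying $\bbE(\ell+|\log\ell|)<\infty$.
This includes gamma and log-normal branch lengths, and priors which allow multifurcations.
\end{rmk}

\section{Discussion}\label{sec:discussion}

Under the two standard priors, learning the distribution of a site costs a constant number of sites per leaf.
This is the order suggested by counting the branch lengths, so the unknown topology costs at most a constant factor.

The sharp rate $\sqrt{n/k}$ is an average over the true tree.
By Markov's inequality, $R_k(\theta_0)\leq Mn/k$ outside a set of prior probability $C/M$, but that set may depend on $k$.
Our bound at a fixed tree has an extra factor of $\log n$.
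This factor cannot be removed uniformly over the trees of Corollary \ref{cor:uniform}(b), because the trees constructed for Proposition \ref{prop:lower} are $b$-regular for a fixed $b$ when $k$ is polynomial in $n$.
We do not know whether it can be removed from \eqref{eq:as}.

Like those of \citet{kkk}, our rates concern $P_\theta$, and they do not assert exact recovery of the topology.
Theorem \ref{thm:sharp} and the corollaries take the mutation model to be known, while Theorem \ref{thm:general} does not.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:general}}

For (a), put $z:=k\zeta^2$ and $B:=\{\theta:\KL(P_{\theta_0},P_\theta)\leq\zeta^2\}$.
Taking $t$ large in \eqref{eq:ratio} shows that $\Pi(B)>0$.
Let $L_\theta$ be the likelihood ratio of $\theta$ to $\theta_0$ for the sample $X$, let $\bar L:=\Pi(B)^{-1}\int_BL_\theta\,\Pi(\rmd\theta)$, and let $\Lambda:=\log^+(1/\bar L)$.
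Jensen's inequality gives $\bbE_{\theta_0}\log(1/\bar L)\leq z$, and $\bbE_{\theta_0}\log^+\bar L\leq\bbE_{\theta_0}\bar L\leq1$.
Hence $\bbE_{\theta_0}\Lambda\leq z+1$.

Let $u\geq u_0:=C_1(z+D_n)$ for a large universal $C_1$, and write $h$ for $h(P_\theta,P_{\theta_0})$.
Take the test of Theorem \ref{thm:tests}(a) with $k\eps^2=u$, which exists by Lemma \ref{lem:entropy}.
We have $\int L_\theta\,\Pi(\rmd\theta)\geq\Pi(B)e^{-\Lambda}$ and $\bbE_{\theta_0}[(1-\varphi)L_\theta]\leq\bbE_\theta(1-\varphi)$.
Splitting $\{h>\eps\}$ into the shells $j\eps<h\leq(j+1)\eps$ gives
\[
\bbE_{\theta_0}\Pi(kh^2>u\mid X)\leq Ce^{D_n-Ku}+\bbP_{\theta_0}(\Lambda>Ku/2)+e^{Ku/2}\sum_{j\geq1}e^{-Kj^2u}\,\frac{\Pi(h\leq2j\eps)}{\Pi(B)}.
\]
By \eqref{eq:ratio}, the last ratio is at most $(4j^2u/z)^{z/2}$.
This is at most $e^{Kj^2u/4}$ because $u/z\geq C_1$.
The first and third terms therefore sum to at most $Ce^{-Ku/4}$.
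Integrating over $u$ yields $kR_k(\theta_0)\leq u_0+C+2(z+1)/K$, which proves (a).

For (b), let $\hat P$ be the estimator of Theorem \ref{thm:tests}(b), and let $\theta$ be a posterior draw.
Under $\bbP$, the pairs $(\theta,X)$ and $(\theta_0,X)$ have the same law.
The triangle inequality gives
\begin{equation}\label{eq:exchange}
\bar R_k\leq4\,\bbE h^2(\hat P,P_{\theta_0}),
\end{equation}
and the right-hand side is at most $CD_n/k$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Let $\pi$ be the stationary law of $\bfQ$, $p:=\lfloor n/2\rfloor$, and $\delta^2:=\frac18\min\{1/n,(\log n)/k\}$.
The $\chi^2$-divergence of $F_{\pi,d}$ from $\pi\otimes\pi$ is continuous in $d$, equals $|H|-1$ at zero, and decays exponentially.
It thus equals $\delta^2$ for some $d\in[c,C\log(nk)]$.
Write $F_{\pi,d}=(1+\delta f)\,\pi\otimes\pi$.
Under $\pi\otimes\pi$, the function $f$ is centered in each argument and has second moment one, so $|f|\leq C$.

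For a permutation $\sigma$ of $\{1,\ldots,p\}$, let $P_\sigma$ make the pairs $(a_i,a_{p+\sigma(i)})$ independent with law $F_{\pi,d}$.
Any remaining leaf is independent with law $\pi$.
Let $\theta_\sigma$ be the tree in which these pairs are cherries with external branches of length $d/2$.
The cherries and any remaining leaf hang by branches of length $C_1\log(nk)$ from a caterpillar whose other branches have length one.
Since $M_t$ converges exponentially fast, $P_{\theta_\sigma}$ is within $(nk)^{-3}$ of $P_\sigma$ in total variation if $C_1$ is large.
Replacing one by the other changes probabilities for $k$ sites by at most $n^{-3}$, and Hellinger distances by $o(\sqrt n\,\delta)$.
It therefore suffices to show that, for uniform $\sigma$ and data from $P_\sigma$, we have $h(\hat P,P_\sigma)\geq c\sqrt n\,\delta$ with probability at least $1/2$.

Suppose that $I:=\{i:\sigma(i)\neq\tau(i)\}$ has more than $p/2$ elements.
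Put $f_i:=f(a_i,a_{p+\sigma(i)})$ and $S:=\sum_{i\in I}f_i$.
Under $P_\sigma$, the sum $S$ has mean $|I|\delta$ and second moment at most $C|I|+|I|^2\delta^2\leq Cn$.
Under $P_\tau$ it has mean zero, and $f_if_{i'}$ has mean zero unless $i'=i$ or $\sigma(i')=\tau(i)$.
Its second moment is again at most $Cn$.
By \eqref{eq:cs}, $h^2(P_\sigma,P_\tau)\geq cn\delta^2$.

Let $\hat\sigma$ minimize $h(\hat P,P_{\hat\sigma})$, so that $h(\hat P,P_\sigma)\geq h(P_{\hat\sigma},P_\sigma)/2$.
The mutual information between $\sigma$ and the data is at most $k\KL(P_\sigma,\pi^{\otimes n})\leq kp\delta^2$.
A uniform permutation agrees with a given one in at least $j$ places with probability at most $1/j!$.
By Fano's inequality, $\hat\sigma$ and $\sigma$ agree in at least $p/2$ places with probability at most $(kp\delta^2+\log2)/\log(\lceil p/2\rceil!)$.
This is less than $1/2$ for large $n$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

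Put $w(d):=d+\log(1+d/s)$, which is increasing and subadditive.
We need two preparatory lemmas, both for settings (R) and (U).
The first estimates distances between leaves.

\begin{lem}\label{lem:estimate}
Let $1/k\leq s\leq1$ and $i\neq j$.
There is an estimator $\hat d=\hat d_{ij}(X)$ of $d=d_{ij}$ such that, for every true tree $\theta_0$,
\begin{align}
w(d\vee\hat d)\wedge\log k&\leq C_0\{w(d\wedge\hat d)+\log Z_{ij}\},\label{eq:est1}\\
\log\big(1+\sqrt{k/s}\;|(\hat d\wedge k)-d|\big)&\leq C_0\{w(d)+\log Z_{ij}\}.\label{eq:est2}
\end{align}
Here $C_0\geq1$ depends only on $\bfQ$, and $Z_{ij}\geq e$ is a random variable for which each moment $\bbE_{\theta_0}Z_{ij}^p$ is bounded in terms of $p$ and $\bfQ$ only.
\end{lem}

The second describes a tree through short paths.

\begin{lem}\label{lem:describe}
Give the branches of a tree weights $\omega_e\geq1$, and let $\omega(i,j)$ be the total weight of the path from $i$ to $j$.
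One can assign to each weighted tree a \emph{description}, consisting of a leaf $\rho(i)$ and an integer $g(i)\geq0$ for every leaf $i$, and of one element of a fixed set of size $16^n$, with the following properties.
\begin{itemize}
\item[(a)] The description determines the topology.
For every branch $e$, it also determines a list $W_e$ of at most four pairs of distinct leaves, with signs, such that $\ell_e=\frac12\sum_{(i,j)\in W_e}\pm d_{ij}$.
\item[(b)] For a universal constant $C$,
\[
\sum_i\{g(i)+\omega(i,\rho(i))\}+\sum_e\sum_{(i,j)\in W_e}\omega(i,j)\leq C\sum_e\omega_e.
\]
\end{itemize}
\end{lem}

Since $h\leq1$, it suffices to prove that $\bar R_{2k}$ and $\bar R_{2k+1}$ are at most $Cn/k$ when $k\geq n$.
In that case $s\geq1/k$.

Apply Lemma \ref{lem:describe} with $\omega_e:=1+w(\ell_e)$, and put $\Omega:=\sum_e\omega_e$.
Then $w(d_{ij})\leq\omega(i,j)$ by subadditivity, and $\bbE\Omega\leq Cn$ by \eqref{eq:lengths}.
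The \emph{code} of a tree is its description together with the integers $J_e:=\lceil\sqrt{k\ell_e}\rceil$.
There are countably many codes.
For a code $\kappa$, let $P_\kappa$ be the leaf distribution of its topology with branch lengths $J_e^2/k$.
The code $\kappa_0$ of $\theta_0$ is a function of $\theta_0$ alone, and Lemma \ref{lem:kl} gives
\begin{equation}\label{eq:round}
\KL(P_{\theta_0},P_{\kappa_0})\leq4\gamma\sum_e\big(J_e/\sqrt k-\sqrt{\ell_e}\big)^2\leq8\gamma n/k.
\end{equation}

\emph{Reduction to a code length.}
Let $\hat P_j$ be the posterior predictive law after $j$ sites, and $\iota_j:=\bbE\KL(P_{\theta_0},\hat P_j)$.
Inequality \eqref{eq:exchange} holds for any estimator, so $\bar R_j\leq2\iota_j$.
Up to an additive constant, $\iota_j$ is the conditional entropy of $\bfa_{j+1}$ given $\bfa_1,\ldots,\bfa_j$.
By exchangeability it is nonincreasing in $j$.

Let $X':=(\bfa_{k+1},\ldots,\bfa_{2k})$, and let $q(\kappa\mid X)\geq0$ be any weights with $\sum_\kappa q(\kappa\mid X)\leq1$.
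The chain rule and Gibbs' inequality give
\[
k\iota_{2k}\leq\sum_{j=k}^{2k-1}\iota_j=\bbE\log\frac{P_{\theta_0}^{\otimes k}(X')}{\bbP(X'\mid X)}
\leq\bbE\log\frac{P_{\theta_0}^{\otimes k}(X')}{\sum_\kappa q(\kappa\mid X)P_\kappa^{\otimes k}(X')}.
\]
Keeping only the term $\kappa=\kappa_0$ and using \eqref{eq:round}, we obtain
\begin{equation}\label{eq:codelength}
k\iota_{2k}\leq\bbE[-\log q(\kappa_0\mid X)]+8\gamma n.
\end{equation}
It remains to choose $q$ so that the expectation is at most $Cn$.

\emph{Choice of weights.}
Set $\hat d_{ii}:=0$ and $u_{ij}:=1/n+\exp(-AC_0w(\hat d_{ij}))$.
Given a description, put
\[
\hat\ell_e:=\Big(\frac12\sum_{(i,j)\in W_e}\pm(\hat d_{ij}\wedge k)\Big)^+,\qquad\hat J_e:=\Big\lceil\sqrt{k\hat\ell_e}\Big\rceil,
\]
and define
\[
q(\kappa\mid X):=16^{-n}\prod_{i=1}^n\bigg(2^{-g(i)-1}\frac{u_{i\rho(i)}}{\sum_ju_{ij}}\bigg)\prod_e\frac1{3(1+|J_e-\hat J_e|)^2}.
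\]
Summing first over the $J_e$ and then over descriptions shows that the total is at most one, because $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$.
By Lemma \ref{lem:describe}(b), the numerical factors and the terms $g(i)$ contribute at most $Cn$ to the expectation in \eqref{eq:codelength}.
In the remaining terms the pairs of leaves are determined by $\theta_0$, so the moment bounds of Lemma \ref{lem:estimate} apply to them conditionally on $\theta_0$.

\emph{Cost of the topology.}
For $i\neq j$, inequality \eqref{eq:est1} and $k\geq n$ give
\[
-\log u_{ij}\leq AC_0\{w(\hat d_{ij})\wedge\log k\}\leq AC_0^2\{w(d_{ij})+\log Z_{ij}\},
\]
while $-\log u_{ii}\leq0$.
Hence $\bbE\sum_i-\log u_{i\rho(i)}\leq C(n+\bbE\Omega)\leq Cn$.
Using \eqref{eq:est1} in the other direction,
\[
\exp(-AC_0w(\hat d_{ij}))\leq Z_{ij}^{AC_0}\exp\big(-A\{w(d_{ij})\wedge\log k\}\big)\leq Z_{ij}^{AC_0}\big(e^{-Aw(d_{ij})}+1/n\big).
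\]
By \eqref{eq:crowding}, $\bbE\sum_{i,j}u_{ij}\leq Cn$.
Jensen's inequality then gives $\bbE\sum_i\log\sum_ju_{ij}\leq Cn$.

\emph{Cost of the branch lengths.}
For the true code,
\[
|J_e-\hat J_e|\leq1+\sqrt{k/\ell_e}\;|\hat\ell_e-\ell_e|\leq1+\sqrt{s/\ell_e}\sum_{(i,j)\in W_e}\sqrt{k/s}\;|(\hat d_{ij}\wedge k)-d_{ij}|.
\]
It follows from \eqref{eq:est2} that
\[
\log(1+|J_e-\hat J_e|)\leq\log2+|\log(\ell_e/s)|+C_0\sum_{(i,j)\in W_e}\{\omega(i,j)+\log Z_{ij}\}.
\]
By \eqref{eq:lengths} and Lemma \ref{lem:describe}(b), the sum over $e$ has expectation at most $Cn$.
Thus \eqref{eq:codelength} gives $\iota_{2k}\leq Cn/k$, which proves the theorem. \qed

\subsection{Proof of Corollaries \ref{cor:kingman} and \ref{cor:uniform}}

\subsubsection*{The upper bound in (a)}

For the Kingman prior take $s=1/n$.
Let $t_j$ be the time at which the number of lineages falls to $j$, so that $\bbE t_j\leq2/j$.
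The two branches which end at that merger have length at most $t_j$.
Therefore $\bbE\sum_e\ell_e\leq4n$, and Jensen's inequality gives
\[
\bbE\sum_e\log^+(n\ell_e)\leq2\sum_{j=1}^{n-1}\log(3n/j)\leq2n\log(3e).
\]
Every lineage merges at rate less than $n$.
Indexing a branch by the leaf or merger at which it starts, we get $\bbP(n\ell_e<x)\leq x$, and so $\bbE\log^+(1/(n\ell_e))\leq1$.
This proves \eqref{eq:lengths}.
Since $d_{ij}/2$ is a standard exponential variable, $\bbE(1+nd_{ij})^{-2}\leq1/(2n)$, which proves \eqref{eq:crowding}.

For the uniform prior take $s=1$.
Condition \eqref{eq:lengths} holds because $\bbE(\ell+|\log\ell|)<\infty$.
Let $\Delta$ bound the degrees, and choose $A$ so large that $\bbE e^{-A\ell}\leq1/(2\Delta)$.
At most $\Delta^p$ leaves are $p$ branches away from a given leaf $i$.
Hence $\bbE\sum_{j\neq i}e^{-Ad_{ij}}\leq\sum_{p\geq1}2^{-p}=1$, which proves \eqref{eq:crowding}.
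Theorem \ref{thm:sharp} now applies in both cases.

\subsubsection*{The lower bound in (a)}

We perturb the cherries one at a time, as in the method of \citet{assouad}.
Let $d_j$ be the distance between the leaves of cherry $j$ in $\theta_0$, let $y_j:=\sqrt{d_j}$, and put $\delta^2:=1/\{24(n\vee\gamma k)\}$.
We define side information $V$ which, together with $\bfy=(y_j)$, determines the tree.

For the uniform prior, $V$ consists of the topology, the ratio of the two external branch lengths in each cherry, and all the other branch lengths.
Given $V$, the $d_j$ are independent with density proportional to $de^{-\lambda d}$.

For the Kingman prior, $V$ consists of the unranked topology and the heights of all nodes other than the parents of cherries.
The joint density of the topology and heights is $\exp(-\int_0^\infty\binom{N(t)}2\rmd t)$, where $N(t)$ is one plus the number of nodes higher than $t$.
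Given $V$, the $d_j$ therefore range over a product of intervals starting at zero, with a density which is nonincreasing in each coordinate.

Let $\bfy^{(j)}$ be $\bfy$ with $y_j$ reduced by $\delta$.
In both cases the conditional density $p_V$ of $\bfy$ satisfies
\begin{equation}\label{eq:shift}
p_V(\bfy^{(j)})\geq p_V(\bfy)/8\quad\text{whenever }y_j\geq2\delta.
\end{equation}

Call cherry $j$ \emph{good} if $4\delta^2\leq d_j\leq96$ and, for the Kingman prior, the branch above its parent has length at least $d_j/2$.
We claim that the expected number of good cherries is at least $cn$.
The expected number of cherries is $\binom n2/(2n-5)\geq n/4$ for the uniform prior and $n/3$ for the Kingman prior \citep{mckenzie}.
For the uniform prior, the claim follows from $4\delta^2\leq1/6$.
For the Kingman prior, the extra requirement says that $d_j$ lies in the lower half of its interval, which has conditional probability at least $1/2$.
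The expected number of mergers before time $2\delta^2$ is at most $n^2\delta^2\leq n/24$.
The expected number after time 48 is at most $n\bbP(t_1>48)\leq n/24$.
This leaves at least $n/12$ good cherries on average.

Suppose that $j$ is good.
Passing from $\bfy$ to $\bfy^{(j)}$ reduces $d_j$ by at most $2\delta y_j$.
In Lemma \ref{lem:kl}, the two external branches contribute at most $4\gamma\delta^2$.
In the Kingman case, the branch above them contributes at most $2\gamma\delta^2$.
Hence $k\KL(P_{V,\bfy^{(j)}},P_{V,\bfy})\leq1/4$, and by Pinsker's inequality the two laws of $X$ are within $1/2$ in total variation.

Let $\theta'$, with coordinates $\bfy'$, be a conditionally independent copy of $\theta_0$ given $(V,X)$.
Let $E_j$ be the event that $d_j\leq96$ and $|y_j'-y_j|\geq\delta/2$.
No number is at distance less than $\delta/2$ from both $y_j$ and $y_j-\delta$.
Thus, whenever $j$ is good for $(V,\bfy)$,
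\[
\bbP(E_j\mid V,\bfy)+\bbP(E_j\mid V,\bfy^{(j)})\geq1/2.
\]
Integrating and using \eqref{eq:shift} gives $9\bbP(E_j\mid V)\geq\frac12\bbP(j\text{ is good}\mid V)$.
The number of events $E_j$ which occur is at most $n$ and has mean at least $cn$.
After decreasing $c$, it is at least $cn$ with probability at least $c$.

On that event, at least half of the corresponding differences $y_j'-y_j$ have the same sign.
Apply Lemma \ref{lem:sep}(b) to those cherries, with $B=96$ and the two trees in the appropriate order.
This gives $h^2(P_{\theta_0},P_{\theta'})\geq cn\delta^2\geq c\,(1\wedge n/k)$.
For any estimator $\hat P$, the pairs $(\theta_0,\hat P)$ and $(\theta',\hat P)$ have the same law, so the triangle inequality gives the stated bound for $\hat P$.
Taking $\hat P$ to be a posterior draw gives the bound for $\bar R_k$.

\subsubsection*{Part (b)}

Let $\theta_0=(T_0,\bfx_0)$ be $b$-regular.
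We show that, for some constant $C_2$,
\begin{align}
\Pi\big(\KL(P_{\theta_0},P_\theta)\leq\eps^2\big)&\geq(n^{-C_2}\eps)^m\quad\text{for }0<\eps\leq1,\label{eq:masslow}\\
\Pi\big(h(P_\theta,P_{\theta_0})\leq\eps\big)&\leq(n^{C_2}\eps)^m\quad\text{for }\eps>0.\label{eq:massup}
\end{align}
Define $\zeta$ by $k\zeta^2=m(1+2C_2\log n)$.
If $\zeta>1$, the bound on $R_k(\theta_0)$ is trivial.
Otherwise \eqref{eq:masslow} and \eqref{eq:massup} imply \eqref{eq:ratio}, because $(n^{2C_2}t)^m\leq t^{k\zeta^2}$ for $t\geq3$.
Theorem \ref{thm:general}(a) then gives the bound.

For \eqref{eq:masslow}, keep the topology $T_0$ and let $\bfx\in\bfx_0+[0,\eta]^m$, where $\eta:=n^{-C_1}\eps$.
Branch lengths increase by at most $n\eta$.
By Lemma \ref{lem:kl} and (i), the divergence is at most $2\gamma n^{3+b}\eta^2$, which is at most $\eps^2$ for large $C_1$.
The log-density decreases by at most $Cn^3\eta\leq1$.
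By (iii), the box has prior mass at least $e^{-1}n^{-bn}\eta^m$.
Since $m\geq n/2$, this proves \eqref{eq:masslow}.

For \eqref{eq:massup} we may assume that $\eps\leq n^{-C_1}$ with $C_1$ large, by taking $C_2\geq C_1$.
Let $\theta=(T,\bfx)$ lie in the Hellinger ball.
Marginalization does not increase $h$.
By Lemma \ref{lem:sep}(a), every pair joined in the graph of (ii) is at distance at most $L:=2b\log n+2$ in $\theta$.

In the Kingman case, connectedness and the ultrametric inequality show that all distances in $\theta$ are at most $L$.
Each $x_i$ is half the difference of two of them, one of which may be zero.
In the uniform case, connectedness shows that every branch of $\theta$ lies on the path of some joined pair.
So every branch has length at most $L$, and from each internal node there is a leaf within distance $L$ in every direction.
By the four-point formula \eqref{eq:four} below, each $x_i$ is half a signed sum of at most four distances, none exceeding $3L$.

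These formulas remain valid for any other tree $(T,\bfx')$ with the same $T$.
If that tree also lies in the ball, Lemma \ref{lem:sep}(a) shows that the square roots of the distances involved differ by at most $Ce^{6\gamma L}\eps<1$.
Hence $\|\bfx-\bfx'\|_\infty\leq n^C\eps$.
There are at most $n^{2n}$ choices of $T$, and the density is at most $C^m$, so \eqref{eq:massup} follows.

It remains to bound the probability that a tree from the prior is not $b$-regular.
Property (i) fails with probability at most $Cn^{2-b}$.
The negative log-density is at most $Cn\log n$ plus a sum of $m$ standard exponential variables, so (iii) fails with probability at most $2n^{1-(b-C)/2}$.
For the Kingman prior, (ii) fails with probability at most $n^2\bbP(d_{12}>b\log n)=n^{2-b/2}$.

For the uniform prior, represent each node by the leaf reached by repeatedly moving to a child with the fewest descendant leaves.
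This takes at most $\log_2n$ steps.
Joining the representative of each node to that of its parent, when they differ, connects all the leaves by $n-1$ paths of at most $2\log_2n+2$ branches.
Since $\bbE e^{\lambda\ell/2}=2$, each path is longer than $b\log n$ with probability at most $4n^{2-\lambda b/2}$.
For large $b$, the failure probabilities sum to at most $n^{-2}$ for either prior. \qed

\section{Proofs of technical lemmas}\label{sec:technical}

\subsection{Proof of Lemma \ref{lem:entropy}}

All constants in this proof are universal, and probabilities refer to auxiliary random variables.
Let $P_1,\ldots,P_N\in\calP_n$ lie within $\eps$ of a distribution $P_0$, at mutual distances at least $\eps/4$.
For $v\in\mathbb R^{H^n}$ define
\[
\psi(p,x):=\sqrt{p^2+x^2}-p,\qquad\Psi(v):=\eps^{-2}\sum_\bfa\psi(P_0(\bfa),v(\bfa)).
\]
There is a random vector $\xi$ with $\bbE e^{\mathrm i\langle\xi,v\rangle}=e^{-\Psi(v)}$.
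Indeed, the time $\tau$ at which a Brownian motion with drift $p\geq0$ first reaches $\eps^{-2}$ satisfies $\bbE e^{-x^2\tau/2}=\exp(-\eps^{-2}\psi(p,x))$.
We take independent coordinates of the form $\sqrt\tau\,G$, with $G$ standard normal and $p=P_0(\bfa)$.

For $x\neq0$ we have
\begin{equation}\label{eq:psi}
\frac{x^2}{2p+|x|}\leq\psi(p,x)\leq\frac{x^2}{p+|x|}.
\end{equation}
The upper bound gives $\psi(p,p'-p)\leq4(\sqrt{p'}-\sqrt p)^2$, so $\Psi(P_i-P_0)\leq8$.
By convexity, $\Psi(t(P_i-P_0))\leq8|t|$ for $|t|\leq1$.
Put $Y_i:=\langle\xi,P_i-P_0\rangle$.
The truncation inequality for characteristic functions gives, for $M\geq2$,
\begin{equation}\label{eq:tight}
\bbP(|Y_i|>M)\leq\frac M2\int_{-2/M}^{2/M}8|t|\,\rmd t=\frac{16}M.
\end{equation}

Next let $v:=P_i-P_j$ with $i\neq j$, and omit the argument $\bfa$.
Where $P_i\geq P_0/4$, we have $2P_0+|v|\leq9(P_i+P_j)$.
Hence \eqref{eq:psi} gives $(\sqrt{P_i}-\sqrt{P_j})^2\leq9\psi(P_0,v)$ there.
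Elsewhere $(\sqrt{P_i}-\sqrt{P_0})^2\geq P_0/4$, so the remaining configurations have $P_0$-mass at most $8\eps^2$.
On them we use
\[
(\sqrt{P_i}-\sqrt{P_j})^2\leq|v|\leq P_0/128+257\psi(P_0,v),
\]
which follows from \eqref{eq:psi} by considering whether $|v|>P_0/128$.
Summing gives $\eps^2/8\leq\eps^2/16+257\eps^2\Psi(v)$.
Therefore $\bbE[1-\cos(Y_i-Y_j)]=1-e^{-\Psi(v)}\geq c_1$ for some $c_1>0$.
As $1-\cos x\leq2\wedge(x^2/2)$, it follows that $\bbP(|Y_i-Y_j|>\sqrt{c_1})\geq c_1/4$.

Let $U$ be an independent standard normal variable.
The last bound and \eqref{eq:tight} with $M=128/c_1$ show that $U$ falls between $Y_i$ and $Y_j$ with probability at least some $c_2>0$.
Put $\nu:=2n|H|^2$, and take $p:=\nu+\lceil2c_2^{-1}\log N\rceil$ independent copies $(\xi_l,U_l)$.
Since $\binom N2(1-c_2)^p<1$, there is a realization in which the $N$ vectors
\[
\big(\operatorname{sign}(\langle\xi_l,P_i-P_0\rangle-U_l)\big)_{l\leq p}
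\]
are distinct and have no zero entries.

For a fixed topology, $\langle\xi_l,P-P_0\rangle-U_l$ is a polynomial of degree at most $2n$ in at most $\nu$ variables, namely the entries of the root law and of the transition matrices.
\citet[Theorem 3]{warren} shows that $p\geq\nu$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(4edp/\nu)^\nu$ sign vectors without zeros.
Thus $N\leq(2n)^{2n}(8enp/\nu)^\nu$.
With $x:=\nu^{-1}\log N$, this gives $x\leq C\log n+\log(1+x)$, and so $x\leq C\log n$. \qed

\subsection{Proof of Lemma \ref{lem:kl}}

The matrix $I+\bfQ/\gamma$ is stochastic, and $M_t$ is the expectation of its $N$th power when $N$ is Poisson with mean $\gamma t$.
Thus $P_{(T,\ell)}$ is obtained from independent Poisson variables with means $\gamma\ell_e$ through a Markov kernel which does not depend on $\ell$.
By the data processing inequality, the divergence is at most $\gamma\sum_e\{\ell_e\log(\ell_e/\ell_e')-\ell_e+\ell_e'\}$.
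The result follows from $\log x\leq x-1$. \qed

\subsection{Proof of Lemma \ref{lem:sep}}

Consider one cherry with external branch lengths $x,y$, and define
\[
\phi(\alpha,\beta):=1-\sum_{\tau\in H}M_{-x}(\alpha,\tau)M_{-y}(\beta,\tau).
\]
Let the parent have allele $\sigma$, and generate $\alpha,\beta$ along branches of lengths $x+u$ and $y+v$, with $u,v\geq0$.
Put $d:=x+y$ and $d':=d+u+v$.
We claim that, for every $\sigma$,
\begin{equation}\label{eq:phi}
c\{1\wedge(d'-d)\}\leq\bbE[\phi\mid\sigma]\leq C\{1\wedge(d'-d)\},\qquad\bbE[\phi^2\mid\sigma]\leq Ce^{4\gamma d}(1\wedge d').
\end{equation}

The conditional mean is $1-\sum_\tau M_u(\sigma,\tau)M_v(\sigma,\tau)$.
This is the probability that two independent chains started at $\sigma$ differ after times $u$ and $v$, so it is at most $1\wedge\gamma(u+v)$.
If $u\geq v$, say, it is at least $1-\max_\tau M_u(\sigma,\tau)$.
By irreducibility, this function of $u$ is continuous, is positive for $u>0$, has a positive derivative at zero, and has a positive limit at infinity.
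It is therefore at least $c(1\wedge u)$.

For the second moment, the absolute row sums of $M_{-x}-I$ are at most $e^{2\gamma x}-1$, and similarly for $y$.
Hence $|\phi(\alpha,\beta)-\mathbf1\{\alpha\neq\beta\}|\leq e^{2\gamma d}-1$.
The square of this bound is at most $e^{4\gamma d}(1\wedge2\gamma d)$, and $\alpha\neq\beta$ has probability at most $1\wedge\gamma d'$.
This proves \eqref{eq:phi}.

For (b), let $\phi_j$ be the function above for cherry $j$, built from its branch lengths in $\theta$.
Put
\[
f:=\sum_{j\in J}\frac{1\wedge(d_j'-d_j)}{1\wedge d_j'}\,\phi_j,\qquad S:=\sum_{j\in J}\frac{\{1\wedge(d_j'-d_j)\}^2}{1\wedge d_j'}.
\]
Under either tree, the $\phi_j$ are independent given the alleles at the internal nodes.
By \eqref{eq:phi}, $f$ has mean zero and second moment at most $Ce^{4\gamma B}S$ under $\theta$.
Under $\theta'$ it has mean at least $cS$ and second moment at most $Ce^{4\gamma B}S+CS^2$.
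Now \eqref{eq:cs} gives $h^2\geq ce^{-4\gamma B}(1\wedge S)$.
The $j$th term of $S$ is at least $1\wedge(\sqrt{d_j'}-\sqrt{d_j})^2$, which proves (b).

This argument makes no use of the laws of the parent alleles.
Applying it to a single cherry with two equal branches, and $B=d\wedge d'$, proves (a). \qed

\subsection{Proof of Lemma \ref{lem:estimate}}

Let $F$ be the law of the alleles at $i$ and $j$, and $\hat F$ its empirical version.
Choose $(\hat\mu,\hat d)$ to minimize $h(F_{\hat\mu,\hat d},\hat F)$ to within $k^{-1/2}$.
Then $h(F_{\hat\mu,\hat d},F)\leq2h(\hat F,F)+k^{-1/2}$.
Put $d_-:=d\wedge\hat d$, $d_+:=d\vee\hat d$ and $\Delta:=\sqrt{d_+}-\sqrt{d_-}$.
Lemma \ref{lem:sep}(a) gives
\[
\sqrt k\,(1\wedge\Delta)\leq Y:=e^{2\gamma d_-}Z_{ij},\qquad Z_{ij}:=C\{1+\sqrt k\,h(\hat F,F)\},
\]
where we take $C\geq e$.
For a binomial variable $N$ with mean $a$, the Chernoff bound and the inequality $x\log(x/a)-x+a\geq(\sqrt x-\sqrt a)^2$ give $\bbP(|\sqrt N-\sqrt a|>z)\leq2e^{-z^2}$.
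Applied to the $|H|^2$ cell counts, this bounds all moments of $Z_{ij}$.

Write $\Lambda:=w(d_-)+\log Z_{ij}\geq1$, so that $\log Y\leq C\Lambda$.
If $\Delta\geq1$, then $\log k\leq2\log Y\leq C\Lambda$.
If $\Delta<1$, then $d_+\leq2d_-+2\Delta^2$ and $\Delta^2\leq Y^2/k\leq sY^2$, so that
\[
w(d_+)\leq2d_-+2+\log(1+2d_-/s+2Y^2)\leq C\Lambda.
\]
These two cases prove \eqref{eq:est1}.

If $\Delta<1$ and $d\leq k$, then $|(\hat d\wedge k)-d|\leq2\Delta\sqrt{d_+}$.
The left-hand side of \eqref{eq:est2} is then at most $\log(1+2Y\sqrt{d_+/s})\leq\log(3Y)+w(d_+)\leq C\Lambda$.
In the other cases, $\log k\leq C\{w(d)+\log Z_{ij}\}$.
The left-hand side of \eqref{eq:est2} is always at most $\log(1+k(k+d))\leq\log2+2\log k+d$, which covers those cases. \qed

\subsection{Proof of Lemma \ref{lem:describe}}

Put $\Omega:=\sum_e\omega_e$.
For a non-root node $u$, let $y_u$ be the least weight of a path from the parent of $u$ down through $u$ to a leaf.
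Order the children $v_1,v_2,\ldots$ of each internal node $v$ by increasing $y$, breaking ties by the smallest descendant label.
Let $\lf(u)$ be the leaf reached from $u$ by always moving to the first child.
The path to $\lf(u)$ attains $y_u$.
Since every internal node has at least two children,
\[
Y:=\sum_uy_u\leq\Omega+\sum_vy_{v_1}\leq\Omega+Y/2,
\]
and hence $Y\leq2\Omega$.

For $i=\lf(\mathrm{root})$, set $\rho(i):=i$ and $g(i):=0$.
Every other leaf $i$ equals $\lf(u)$ for exactly one node $u$ which is not the first child of its parent $v$.
Set $\rho(i):=\lf(v)$, and let $g(i)$ be the number of branches from $v$ to $\lf(v)$.
Then $g(i)\leq y_{v_1}\leq y_u$ and $\omega(i,\rho(i))=y_u+y_{v_1}\leq2y_u$.
The first sum in (b) is thus at most $3Y$.

These data determine the topology.
Identify a node $v$ with the pair formed by $\lf(v)$ and the number of branches from $v$ to $\lf(v)$.
The leaves are the pairs $(j,0)$, and the internal nodes are the pairs $(\rho(i),g(i))$ with $g(i)>0$.
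The parent of $(j,p)$ is $(j,p+1)$ if that is a node.
Otherwise it is $(\rho(j),g(j))$, unless $\rho(j)=j$, in which case $(j,p)$ is the root.

The last part of the description records, for each non-root node, whether it is a first, second, third or later child.
This has at most $4^{2n}=16^n$ possibilities.
Let $u^*$ be the first sibling of $u$ in our order, and $u^{**}$ the second when it exists.
Both are among the first three children, so the description determines them.

Now consider the branch $e$ from $u$ to its parent $v$.
Let $i=i'=u$ if $u$ is a leaf, and let $i=\lf(u_1)$ and $i'=\lf(u_2)$ otherwise.
Let $j=\lf(u^*)$.
In setting (U), $\ell_e=(d_{ij}-d_{ii'})/2$.
In setting (R), let $j'=\lf(u^{**})$ if $v$ has at least three children.
If it has only two, then $v$ is not the root, and we let $j'=\lf(v^*)$.
In either case
\begin{equation}\label{eq:four}
\ell_e=\tfrac12(d_{ij}+d_{i'j'}-d_{ii'}-d_{jj'}).
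\end{equation}
Dropping the pair $(i,i')$ when $i=i'$ gives the list $W_e$, and proves (a).

Each pair in $W_e$ has weight at most $y_u+y_{u_1}+y_{u_2}+y_{u^*}+y_{u^{**}}$, where absent terms are zero, plus $y_v+y_{v^*}$ when $j'=\lf(v^*)$.
The first three terms sum over $u$ to at most $2Y$.
If $u$ is a fourth or later child, then $y_{u^*}+y_{u^{**}}\leq2y_u$.
Each of the first three children of a node serves as $u^*$ or $u^{**}$ for at most two of those three children.
Therefore $\sum_u(y_{u^*}+y_{u^{**}})\leq2Y$.
The additional term arises for at most two children of each $v$, and so sums to at most $6Y$.
The second sum in (b) is thus at most $40Y\leq80\Omega$. \qed

\end{document}
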